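# The Limit of Load Balancing in Federated Learning with Stale Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning (FL) trains a model on data held by $n$ clients, of which about $k$ transmit in each round. The load is well balanced when the time $X$ between two selections of a client has small variance. This paper determines how small that variance can be when the server reuses the latest gradients of absent clients. There is a sharp threshold at $\operatorname{Var}[X]=(\pi^2/8-1)E[X]^2$. Below it, every decentralized policy needs order $\kappa n/k$ rounds in the worst case for a large condition number $\kappa$, whatever the constant step size. Just above it, an explicit age-based Markov policy needs only $n/k+\kappa$ rounds up to logarithmic factors. This holds for all smooth convex losses in fixed dimension, and for quadratic losses in any dimension.

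## I. Introduction

Federated learning [1] trains one model on data that remain with $n$ clients. Bandwidth allows only about $k$ of them to transmit per round, so a selection policy is needed. Javani and Wang [2] judge a policy by its load metric $X$, the time between successive selections of a client, whose mean is $m=n/k$. Random selection has $\operatorname{Var}[X]=m^2-m$. They give a decentralized Markov policy with the least possible variance, at most $1/4$, and report that it speeds up FedAvg.

In this paper, we ask how far the load can be balanced before learning suffers. We study the aggregation rule in which the Age of Information acts directly on the model: the server stores the latest gradient of every client and steps along their average. This is the stochastic average gradient method (SAG) [4], which underlies the FL algorithm MIFA [5]. It is fast under random selection. Under the perfectly balanced cyclic order with $k=1$, it was observed to need a step about $n$ times smaller [4], [6]. We show that the transition occurs when $\operatorname{Var}[X]/m^2$ equals
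$$V_*=\frac{\pi^2}{8}-1\approx0.2337 .$$

- **Below the threshold:** every decentralized policy, including the minimum-variance policy of [2], needs $\Omega(\kappa m)$ rounds on ill-conditioned problems (Theorem 2).
- **Above the threshold:** an explicit Markov policy needs $\tilde O(m+\kappa+\kappa d/k)$ rounds for smooth convex losses in dimension $d$ (Theorem 3), and $\tilde O(m+\kappa)$ rounds for quadratic losses (Theorem 4). No bound on data heterogeneity is assumed.

The reason is that the age distribution filters past gradients, and large steps are safe when this filter is positive definite. Theorem 1 finds the least variance compatible with that property. The main difficulty in the upper bounds is that the selection probabilities depend on the ages, which are correlated with the model.

**Related Work.** The sequel [3] to [2] bounds the error of FedAvg through the variance of the aggregation weights. For SAG with one uniformly sampled client per round, [4] proves complexity $\tilde O(n+\kappa)$, and [7] enlarges the permitted step. For cyclic or bounded-delay selection [8], [9] and for Markov sampling [10], the best bounds we know for this problem class scale as $\kappa$ times the largest age, which is of order at least $\kappa m$. SAG under Markov sampling is also studied in [11].

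Several ingredients are borrowed. Random staleness is known to act as momentum [12], and spreading a delay distribution often improves stability [13]. Energy arguments with positive definite kernels come from Volterra equations [14], [15]. Averaged tangent planes are used in [6], and the function $B$ below is Bohman's window [16]. To our knowledge, the threshold and the bounds on its two sides are new.

**Notations.** We write $\operatorname{av}$ for the average over clients $i=1,\dots,n$, and $|\cdot|$ for the Euclidean norm. $\mathcal F_t$ is the selection history through round $t$, and $E_t=E[\,\cdot\mid\mathcal F_t]$. Positive constants $c,C$ may change from line to line and depend only on the margin $\delta$ from the threshold. $\tilde O$ hides logarithmic factors.

## II. Problem Setting

This section describes the algorithm, the policies, and the measure of convergence.

**Aggregation with stale updates.** Client $i$ has a convex loss $f_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. The average $F=\operatorname{av}f_i$ is $\mu$-strongly convex with minimizer $x^*$, and $\kappa=L/\mu$. We call such losses *admissible*. The age $A_i^{(t)}$ is the number of rounds since client $i$ was last selected, and is $0$ if it is selected in round $t$. With a constant step size $\eta$, the server computes
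$$x_{t+1}=x_t-\eta v_t,\qquad v_t=\operatorname{av}y_{i,t},\qquad y_{i,t}=\nabla f_i\big(x_{t-A_i^{(t)}}\big). \tag{1}$$
We set $x_t=x_0$ for $t<0$, so the stored gradients are initialized at $x_0$.

Let $\Delta_t=F(x_t)-F(x^*)$. Given a horizon $H\ge1$ and $\varepsilon\in(0,1)$, the *convergence time* $T_\varepsilon$ is the least $T$ such that $\Delta_t\le\varepsilon\Delta_0$ for all $T\le t\le H$.

**Client selection and load balancing.** A policy is *decentralized* if the clients' selection processes are independent and stationary, each client is selected infinitely often, and the gaps have a common law $X$. We require $E[X]=m=n/k$ with $k\ge1$. The main example is the Markov policy of [2] in steady state, where a client of age $a$ transmits in the next round with probability $p_a$. We seek the least $\operatorname{Var}[X]$ that permits $T_\varepsilon=\tilde O(m+\kappa)$.

**Relation to Age of Information.** By stationarity,
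$$\pi_a:=P(A_i^{(t)}=a)=P(X>a)/m,\qquad a\ge0 .$$
The mean age is $(m-1)/2+\operatorname{Var}[X]/(2m)$. The threshold therefore corresponds to a mean age of about $\pi^2m/16\approx0.617m$, compared with $m/2$ for oldest-age selection and $m$ for random selection.

## III. Client Selection

This section derives the constant $V_*$, shows that policies below it are slow, and constructs a policy just above it.

### The Threshold Constant

Let $B(y)=\big((\pi-y)\cos y+\sin y\big)/\pi$ on $[0,\pi]$, and $B(y)=0$ for $y>\pi$. Then $B\in C^2[0,\infty)$, and $-B'(y)=(\pi-y)\sin y/\pi$ is a probability density on $[0,\pi]$. The function $B(|y|)$ is $2/\pi$ times the autocorrelation of $\sin y\cdot1_{[0,\pi]}(y)$, so it is positive definite.

**Theorem 1.** *Let $Y\ge0$ have a finite second moment, and suppose $E[\sin\omega Y]\ge0$ for all $\omega>0$. Then $\operatorname{Var}[Y]\ge V_*E[Y]^2$. The law $P(Y>y)=B(y)$ satisfies the hypothesis and attains equality.*

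*Proof.* The series
$$J(y)=\frac8\pi\sum_{j\ge1\text{ odd}}\Big(\frac1j-\frac1{j^3}\Big)\sin jy$$
has nonnegative coefficients and uniformly bounded partial sums, so $E[J(\omega Y)]\ge0$. The sine series of $1$ and of $y(\pi-y)$ give $J(y)=y^2-\pi y+2$ on $(0,\pi)$. Since $J(0)=0$ and $J(y+\pi)=-J(y)$, we have $|J|\le2$. Hence $J(y)\le y^2-\pi y+2$ for all $y\ge0$, and
$$\omega^2E[Y^2]-\pi\omega E[Y]+2\ge0\qquad\text{for all }\omega>0 .$$
Minimizing over $\omega$ gives $8E[Y^2]\ge\pi^2E[Y]^2$.

For the stated law, $E[\sin\omega Y]=\omega\int_0^\infty B(y)\cos\omega y\,dy\ge0$. Direct integration gives $E[Y]=4/\pi$ and $E[Y^2]=2$. ∎

### Selection Below the Threshold

For $\gamma>0$ and $|\zeta|>1$, define $\chi(\zeta)=\zeta-1+\gamma\sum_a\pi_a\zeta^{-a}$. This is the characteristic function of the recursion $x_{t+1}=x_t-\gamma\sum_a\pi_ax_{t-a}$.

**Lemma 1.** *For each $\delta>0$ there is $c_1>0$ with the following property. If $m\ge1/c_1$ and $\operatorname{Var}[X]\le(V_*-\delta)m^2$, then there are $\gamma\in[c_1/m,\,1/(c_1m)]$ and $\rho\ge1+c_1/m$ such that $\chi$ has a zero $z$ with $|z|\ge\rho+c_1/m$, and $|\chi(\zeta)|\ge c_1|\zeta-1|$ on $|\zeta|=\rho$.*

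*Proof.* Otherwise there is a sequence of counterexamples with $c_1\to0$ and $m\to\infty$. Along a subsequence, $X/m$ converges in law to some $Y$ with $E[Y]=1$ and $\operatorname{Var}[Y]\le V_*-\delta$. By Theorem 1, $E[\sin\omega Y]<0$ for some $\omega>0$.

On $\operatorname{Re}s>0$, the functions $\psi_m(s)=1-E[e^{-sX/m}]$ converge locally uniformly to $\psi(s)=1-E[e^{-sY}]$, and all have positive real part. The continuous function $2\arg s-\arg\psi(s)$ vanishes at $s=1$. It exceeds $\pi$ at some $s_1$ near $\mathrm i\omega$ with $\operatorname{Re}s_1>0$, because $\operatorname{Im}\psi(\mathrm i\omega)<0$. Summing a geometric series gives
$$\chi(e^{s/m})=\frac{\big(2m\sinh\frac{s}{2m}\big)^2+\gamma m\,\psi_m(s)}{m^2(1-e^{-s/m})}.$$
For large $m$, the intermediate value theorem gives $s_m$ on the segment $[1,s_1]$ with $2\arg\sinh\frac{s_m}{2m}-\arg\psi_m(s_m)=\pi$. Thus $z=e^{s_m/m}$ is a zero of $\chi$ for some $\gamma>0$.

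Pass to a subsequence with $s_m\to s_*$ and $\gamma m\to\gamma_*\in(0,\infty)$. Then $m\chi(e^{s/m})\to s+\gamma_*\psi(s)/s$ locally uniformly. The limit has countably many zeros, so it has none on some line $\operatorname{Re}s=b$ with $0<b<\operatorname{Re}s_*$. Put $\rho=e^{b/m}$.

If $|\zeta|=\rho$ and $|\zeta-1|\ge2\gamma$, then $|\chi(\zeta)|\ge|\zeta-1|/2$. The other points of the circle correspond to a bounded part of the line. There $m|\chi|$ is bounded below and $m|\zeta-1|$ is bounded above. So the conclusion holds along the subsequence with a fixed $c_1$, a contradiction. ∎

**Theorem 2.** *For each $\delta>0$ there are $c,C>0$ with the following property. Take any decentralized policy with $m\ge C$ and $\operatorname{Var}[X]\le(V_*-\delta)m^2$. Let $\varepsilon<1/4$, $Cm\le H\le e^{cn}$ and $\eta>0$, and suppose that $\kappa\ge Cn$ or $\eta\le c/(\mu m)$. Then there are admissible quadratic losses with $d=1$ for which, with probability at least $c$,*
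$$T_\varepsilon\ge c\min\{\kappa m,H\}.$$

*Proof.* Take $\gamma,\rho,z$ from Lemma 1, and let $x_0=1$.

*Case 1: $\eta L<\gamma$.* Let $f_i(x)=\mu x^2/2$. By induction, $1-\eta\mu t\le x_t\le1$ for $t\le1/(\eta\mu)$. Hence $\Delta_t\ge\Delta_0/4$ until time $1/(2\eta\mu)\ge c\kappa m$.

*Case 2: $\eta\mu\le\gamma\le\eta L$.* Let $f_i(x)=\gamma x^2/(2\eta)$, and fix a small constant $\epsilon_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], with probability at least $1-2(H+1)e^{-2n\epsilon_0^2}\ge1/2$, the empirical distribution function of the ages is uniformly within $\epsilon_0$ of the true one for all $t\le H$. We work on this event.

Let $M=\max_{t\le H}|x_t|$ and $\tilde x_t=x_{\min\{t,H\}}$. For $t\ge0$, define $u_t$ and $r_t$ by
$$u_t=\tilde x_{t+1}-\tilde x_t=-\gamma\sum_a\pi_a\tilde x_{t-a}-\gamma r_t .$$
Summation by parts gives $|r_t|\le\epsilon_0\sum_{s<t}|u_s|$ for $t<H$. Also $|r_t|\le M$ for $t\ge H$. Writing $\hat u(\zeta)=\sum_{t\ge0}u_t\zeta^{-t}$, and likewise $\hat r$, the recursion becomes
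$$\frac{\chi(\zeta)}{\zeta-1}\,\hat u(\zeta)=-\gamma\Big(\frac{\zeta}{\zeta-1}+\hat r(\zeta)\Big),\qquad|\zeta|>1. \tag{2}$$
Put $\|u\|^2=\sum_t\rho^{-2t}u_t^2$. Parseval's identity on $|\zeta|=\rho$ and Young's convolution inequality give, respectively,
$$\|u\|\le\frac Cm\big(\sqrt m+\|r\|\big),\qquad\|r\|\le C\epsilon_0m\|u\|+C\sqrt m\,M\rho^{-H}.$$
For small $\epsilon_0$, it follows that $\|r\|\le C\sqrt m(\epsilon_0+M\rho^{-H})$.

Now evaluate (2) at $z$. Since $|z-1|\le\gamma$, the Cauchy–Schwarz inequality yields
$$cm\le\frac{|z|}{|z-1|}=|\hat r(z)|\le C\sqrt m\,\|r\|\le Cm(\epsilon_0+M\rho^{-H}).$$
Thus $M\ge c\rho^H\ge\rho^{H/2}>1$ when $\epsilon_0$ is small and $H\ge Cm$. Because $|x_t|\le(1+\gamma)^t$, the maximum is attained at a time $t\ge cH$. Hence $T_\varepsilon\ge cH$.

*Case 3: $\eta\mu>\gamma$.* The hypothesis now forces $\kappa\ge Cn$, so $\Gamma=\eta Lm/(8n)$ is as large as we wish. Let $f_1(x)=L'x^2/2$ with $L'$ uniform on $[L/2,L]$, and let all other losses be zero. These losses are admissible. The selections of client 1 cut $[0,H]$ into pieces of lengths $\ell_j$, and
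$$x_H=\prod_j(1-\eta L'\ell_j/n).$$

For every $b>0$, the negative part of $\ln|1-bL'|$ has mean at most $8$. Indeed, either $bL\le1/2$, or $bL'$ has density at most $4$. The expected number of pieces is at most $2H/m$. So the negative parts sum to at most $1024H/m$ with probability at least $63/64$.

Let $a_0=\lfloor m/4\rfloor$, and let $Z$ count the times $t\in[a_0,H-1]$ with $A_1^{(t)}=a_0$. These lie in distinct pieces longer than $m/4$, so $Z\le4H/m$. Chebyshev's inequality gives $\pi_{a_0}\ge1/(2m)$, so $E[Z]\ge H/(4m)$. Therefore $Z\ge H/(8m)$ with probability at least $1/32$.

With probability at least $1/64$ both events occur, and then
$$\ln|x_H|\ge\frac H{8m}\ln(\Gamma-1)-\frac{1024H}{m}\ge0 .$$
Some fixed $L'$ achieves the same probability, and $T_\varepsilon>H$ on that event. ∎

**Remark 1.** Independence is used only to control the empirical age distribution. The theorem therefore also holds for oldest-age selection when $k$ divides $n$. It does not conflict with the experiments of [2], which do not reuse old updates.

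### A Markov Policy Just Above the Threshold

For $\theta\in(0,1)$, let $P(Y_\theta>y)=e^{-\theta y}\big((1-\theta^3)B(y)+\theta^3\big)$. As $\theta\to0$, we have $E[Y_\theta]\to4/\pi$ and $E[Y_\theta^2]\to2$. Given $\delta>0$, fix $\theta$ with $\operatorname{Var}[Y_\theta]\le(V_*+\delta/2)E[Y_\theta]^2$.

Let $X=\lceil NY_\theta\rceil$, where the real number $N$ is chosen by continuity so that $E[X]=m$. Then $\operatorname{Var}[X]\le(V_*+\delta)m^2$ for $m\ge C$. With $\beta=e^{-\theta/N}$, this gap law is produced by the Markov policy
$$p_a=1-\frac{G(a+1)}{G(a)},\qquad G(a)=P(X>a)=\beta^a\big((1-\theta^3)B(a/N)+\theta^3\big). \tag{3}$$
Put $\nu_a=G(a)-G(a+1)$. Since $B$ is nonincreasing and has two bounded derivatives,
$$\begin{gathered}\frac cm\le1-\beta\le p_a\le\frac Cm,\qquad c\beta^a\le G(a)\le\beta^a,\\ |\nu_{a+1}-\nu_a|\le\frac{C\beta^a}{m^2},\qquad|p_{a+1}-p_a|\le\frac C{m^2}.\end{gathered} \tag{4}$$

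## IV. Convergence Results

In this section, we show that policy (3) is fast. Let $\Lambda=\ln(nd\kappa H/\varepsilon)$.

We use Bernstein's inequality in the following form [18]. Let $Z_i$ be independent, centered, symmetric $q\times q$ matrices with $\|Z_i\|\le b$ and $\|\sum_iE[Z_i^2]\|\le s^2$. Then $\|\sum_iZ_i\|\le C(s\sqrt K+bK)$ with probability at least $1-2qe^{-K}$.

**Theorem 3.** *For each $\delta>0$ there are $c_0,C>0$ such that the following holds for $m\ge C$. Policy (3) has $\operatorname{Var}[X]\le(V_*+\delta)m^2$. For all admissible losses and $\eta=\frac{c_0}L\min\{1,\frac k{d\Lambda}\}$, with probability at least $1-\varepsilon$,*
$$T_\varepsilon\le C\Lambda\Big(m+\kappa+\frac{\kappa d\Lambda}k\Big).$$

*Proof.* Inside the proof, $c$ and $C$ do not depend on $c_0$, and $o(1)$ denotes a factor that tends to zero with $c_0$, uniformly in the problem parameters. We take $m$ large after fixing $c_0$.

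**Step 1: Reduction.** Let $\alpha=c_0\min\{1/m,\eta\mu\}$ and $\lambda=1+\alpha$. For large $m$ we have $1/\alpha\le e^{2\Lambda}$. Let $\sigma$ be the first time that $\Delta_t>e^{6\Lambda}\Delta_0$. Fix $T\le H$ and put $\tau=\min\{\sigma,T\}$. It suffices to prove
$$\mathsf P:=E[\lambda^\tau\Delta_\tau]\le C\big(\alpha^{-1}+e^{-4\Lambda}\lambda^T\big)\Delta_0. \tag{5}$$

Indeed, (5) gives $E[\Delta_T1_{T\le\sigma}]\le C(e^{2\Lambda}\lambda^{-T}+e^{-4\Lambda})\Delta_0$. Markov's inequality, summed over $T$, gives $P(\sigma\le H)\le Ce^{-2\Lambda}$. It also bounds by $Ce^{-3\Lambda}$ the probability that $\Delta_T>\varepsilon\Delta_0$ for some $T$ between $12\Lambda/\alpha$ and $\min\{\sigma,H\}$. These probabilities sum to at most $\varepsilon$.

Let $R^2=2e^{6\Lambda}\Delta_0/\mu$. Before time $\sigma$ we have $|x_t-x^*|\le R$ and $|v_t|\le LR$, so $|x_\sigma-x^*|\le2R$. All energies below are therefore at most $e^{C\Lambda}\Delta_0$ up to time $\tau$. For a large constant $C'$, events of probability $e^{-C'\Lambda}$ and displacements of size $Re^{-C'\Lambda}$ contribute at most $e^{-4\Lambda}\lambda^T\Delta_0$ to the weighted sums. We call such terms *negligible* and omit them. They account for the second term of (5).

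We use two summation rules. If $E_t[\Phi_{t+1}]\le\Phi_t+a_t$, then telescoping gives
$$E[\lambda^\tau\Phi_\tau]\le\Phi_0+E\sum_{0\le t<\tau}\lambda^t(\alpha\Phi_t+\lambda a_t). \tag{6}$$
Also $\lambda\sqrt\beta\le1-c/m$. Hence replacing a nonnegative sequence $a_t$ by $\frac1m\sum_{j\ge0}\beta^{j/2}a_{t-j}$ increases $\sum_t\lambda^ta_t$ by at most a constant factor.

**Step 2: Basic identities.** Let $D_i(x,x')=f_i(x)-f_i(x')-\langle\nabla f_i(x'),x-x'\rangle$ and $D=\operatorname{av}D_i$. Recall that $|\nabla f_i(x)-\nabla f_i(x')|^2\le2LD_i(x,x')$. Define
$$\begin{gathered}\mathcal D_{i,t}=(1-\beta)\sum_{a\ge0}\beta^aD_i(x_t,x_{t-a}),\qquad\bar g_{i,t}=(1-\beta)\sum_{a\ge0}\beta^a\nabla f_i(x_{t-a}),\\ u_{i,t}=\nabla f_i(x_t)-\bar g_{i,t-1}.\end{gathered}$$
All three are $\mathcal F_{t-1}$-measurable, and $|u_{i,t}|^2\le CL\mathcal D_{i,t}$ by Jensen's inequality. Put $\mathcal D_t=\operatorname{av}\mathcal D_{i,t}$, $\bar g_t=\operatorname{av}\bar g_{i,t}$ and $g_t=\nabla F(x_t)$. Direct expansion and convexity give
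$$\mathcal D_{i,t+1}/\beta-\mathcal D_{i,t}=f_i(x_{t+1})-f_i(x_t)+\eta\langle\bar g_{i,t},v_t\rangle\le-\eta\langle u_{i,t+1},v_t\rangle. \tag{7}$$

An average of tangent planes lies below $F$, so $\Delta_t\le\mathcal D_t+\langle\bar g_t,x_t-x^*\rangle$. Strong convexity then gives
$$\Delta_t\le2\mathcal D_t+2|\bar g_t|^2/\mu. \tag{8}$$

Let $h(a)=mp_a$, which has mean $1$ under $(\pi_a)$. Write $h_i=h(A_i^{(t)})$ and $s_i=\nabla f_i(x_{t+1})-y_{i,t}$. The clients decide independently and $n\ge m$, so
$$mE_t[v_{t+1}-v_t]=\operatorname{av}h_is_i,\qquad E_t|v_{t+1}-v_t|^2\le Cm^{-2}\operatorname{av}|s_i|^2. \tag{9}$$

For a nonnegative sequence $a$, set $\mathcal N(a)=E\big[\lambda^\tau a_\tau+\frac1m\sum_{t\le\tau}\lambda^ta_t\big]$, with negative times included. Define
$$\mathsf D=\mathcal N(\mathcal D),\qquad\mathsf G=\mathcal N(m\eta|\bar g|^2),\qquad\mathsf V=\eta E\sum_{0\le t<\tau}\lambda^t|v_t|^2 .$$
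By the equality in (7), the increment of $\mathcal D_t/\beta-\Delta_t$ is $\eta\langle\bar g_t,v_t\rangle-(1/\beta-1)\mathcal D_t$. Rule (6) therefore gives
$$\mathsf D\le C(\mathsf P+\mathsf G+\mathsf V). \tag{10}$$

**Step 3: Positivity.** For a bounded vector sequence $z_t$, let
$$Q_G(z)=\sum_{t\le\tau}\lambda^t\Big\langle z_t,\sum_{a\ge0}G(a)z_{t-a}-\frac{z_t}2\Big\rangle=\frac12\sum_{s,t\le\tau}\lambda^{|t-s|/2}G(|t-s|)\big\langle\lambda^{s/2}z_s,\lambda^{t/2}z_t\big\rangle .$$
Define $Q_\beta$ in the same way with $\beta^a$ in place of $G(a)$. The sequence $(\beta\sqrt\lambda)^{|a|}B(|a|/N)$ is a product of positive definite sequences. Hence (3) implies
$$Q_G(z)\ge\theta^3Q_\beta(z). \tag{11}$$

Put $w_t=\sum_a\pi_ag_{t-a}$, $b_t=\sum_a\nu_ag_{t-a}$ and $q_t=\langle g_t,w_t-g_t/(2m)\rangle$. The $t$-th inner product in $Q_\beta(g)$ equals $(|\bar g_t|^2-\beta^2|\bar g_{t-1}|^2)/(2(1-\beta)^2)$. Thus (11) gives $\eta E\sum_{t\le\tau}\lambda^tq_t\ge c\mathsf G$. The terms with $t\le0$ total at most $C\eta|g_0|^2/\alpha\le C\Delta_0/\alpha$, so
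$$\eta E\sum_{1\le t\le\tau}\lambda^tq_t\ge c\mathsf G-C\Delta_0/\alpha. \tag{12}$$

Substitute $g_t=(\bar g_t-\beta\bar g_{t-1})/(1-\beta)$ into $w_t$ and $b_t$. By (4), in each of them the coefficient of $\bar g_t$ is at most $C$, and that of $\bar g_{t-a}$ is at most $C\beta^a/m$ in absolute value for $a\ge1$. Consequently
$$\mathcal N(m\eta|w|^2)+\mathcal N(m\eta|b|^2)\le C\mathsf G. \tag{13}$$
Finally, $m(w_{t+1}-w_t)=g_{t+1}-b_t$. Taking the inner product with $(w_t+w_{t+1})/2$ gives
$$\langle b_t,w_t\rangle=q_{t+1}+\frac{|b_t|^2}{2m}-\frac m2\big(|w_{t+1}|^2-|w_t|^2\big). \tag{14}$$

**Step 4: Concentration.** Let $\epsilon_i=\varphi(A_i^{(t)})$, where $|\varphi|\le C$ and $\varphi$ has mean zero under $(\pi_a)$. Put $\mathcal R(x,x')=D(x,x')+|x-x'|^2/(\eta m)$. We claim that, up to negligible terms, all $x,x'$ within $2R$ of $x^*$ satisfy
$$\big|\operatorname{av}\epsilon_iD_i(x,x')\big|+\eta m\big|\operatorname{av}\epsilon_i(\nabla f_i(x)-\nabla f_i(x'))\big|^2\le o(1)\,\mathcal R(x,x'). \tag{15}$$

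Fix $x,x'$ and a unit vector $z$, and put $r=|x-x'|$. Since $0\le D_i\le Lr^2/2$, Bernstein's inequality gives, with probability at least $1-4e^{-K}$,
$$\begin{aligned}|\operatorname{av}\epsilon_iD_i|&\le C\big(r\sqrt{KLD/n}+KLr^2/n\big),\\ |\operatorname{av}\epsilon_i\langle\nabla f_i(x)-\nabla f_i(x'),z\rangle|&\le C\big(\sqrt{KLD/n}+KLr/n\big).\end{aligned}$$
With $K=Cd\Lambda$, we can take a union bound over $x,x'$ in a net of negligible mesh and over $z$ in a $\frac12$-net of the sphere. The union may also include all times $t\le H$ and the $O(H)$ functions $\varphi$ used below. Our step size gives $KL/n\le Cc_0/(\eta m)$, which proves (15).

Let $\mathcal R_t=(1-\beta)\sum_a\beta^a\mathcal R(x_t,x_{t-a})$. By Cauchy–Schwarz, $\mathcal R_t\le\mathcal D_t+C\eta\sum_{j=1}^t\beta^{j/2}|v_{t-j}|^2$. Hence
$$\mathcal N(\mathcal R)\le C(\mathsf D+\mathsf V). \tag{16}$$

**Step 5: Decoupling the ages from the model.** For $\varphi\in\{1,h\}$, define
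$$\xi_t^\varphi=\operatorname{av}\varphi(A_i^{(t)})(y_{i,t}-\bar g_{i,t})-\sum_a\pi_a\varphi(a)(g_{t-a}-\bar g_t).$$
In particular, $\xi_t^1=v_t-w_t$. We claim that
$$\eta E\sum_{0\le t\le\tau}\lambda^t|\xi_t^\varphi|^2+m\eta E\sum_{0\le t<\tau}\lambda^t|v_{t+1}-v_t|^2+m\eta E\big[\lambda^\tau|\xi^1_\tau|^2\big]\le o(1)(\mathsf D+\mathsf V). \tag{17}$$

Since $\bar g_{i,t}-\bar g_{i,t-1}=(1-\beta)u_{i,t}$, we have
$$\varphi(A_i^{(t)})(y_{i,t}-\bar g_{i,t})=\sum_{j=0}^{t-1}\varphi_j(A_i^{(t)})u_{i,t-j},\qquad\varphi_j(a)=\varphi(a)\big(1_{a=j}-(1-\beta)1_{a\ge j}\big).$$
For the rest of this step, replace $u_{i,t}$ by zero for $t>\tau$. This preserves its $\mathcal F_{t-1}$-measurability and does not affect (17).

Given $\mathcal F_{t-j-1}$, the event $A_i^{(t)}=j$ has probability at most $C\beta^j/m$, and $A_i^{(t)}\ge j$ has probability at most $\beta^j$. Applying Cauchy–Schwarz with weights $\beta^{j/2}$ to the terms containing $1_{a\ge j}$, we obtain
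$$E\Big|\sum_j\varphi_j(A_i^{(t)})u_{i,t-j}\Big|^2\le\frac Cm\sum_j\beta^{j/2}E|u_{i,t-j}|^2. \tag{18}$$
Also $E_{t-j-1}[\varphi_j(A_i^{(t)})]=\tilde\varphi_j(A_i^{(t-j-1)})$ for a function with $|\tilde\varphi_j|\le C\beta^j/m$. So (18) holds with these conditional means in place of $\varphi_j(A_i^{(t)})$ as well. Now split
$$\xi_t^\varphi=\operatorname{av}\sum_j\big[\varphi_j(A_i^{(t)})-\tilde\varphi_j(A_i^{(t-j-1)})\big]u_{i,t-j}+\sum_j\operatorname{av}\big[\tilde\varphi_j(A_i^{(t-j-1)})-E\tilde\varphi_j\big]u_{i,t-j},$$
where $E\tilde\varphi_j$ is the mean under $(\pi_a)$.

In the first sum, the terms $(i,j)$ and $(i',j')$ are orthogonal when $i\ne i'$. To see this, assume $j'\le j$ and condition on $\mathcal F_{t-j'-1}$. Both vectors $u$ are then fixed, the two brackets are independent, and the bracket of $(i',j')$ has mean zero. By (18), the first sum contributes at most $C(\eta Lm/n)\mathsf D=o(1)\mathsf D$ to the first term of (17).

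In the second sum, $u_{i,t-j}$ is an average of gradient differences. By (15), the $j$-th term has norm at most $o(1)(\beta^j/m)\sqrt{\mathcal R_{t-j}/(\eta m)}$. By (16), this sum contributes $o(1)(\mathsf D+\mathsf V)$.

For the second term of (17), use (9), (18) and $s_i=u_{i,t+1}-(y_{i,t}-\bar g_{i,t})$. They give the bound $C\eta L\mathsf D=o(1)\mathsf D$.

For the third term, (9) gives, for $t<\tau$,
$$mE_t[\xi^1_{t+1}-\xi^1_t]=\operatorname{av}(h_i-1)u_{i,t+1}-\xi_t^h=:\zeta_t .$$
Therefore
$$E_t|\xi^1_{t+1}|^2\le|\xi^1_t|^2+\frac Cm\big(|\xi^1_t|^2+|\zeta_t|^2\big)+E_t|v_{t+1}-v_t|^2 .$$
Apply (6) with $\xi_0^1=0$, and use (15), (16) and the two bounds just proved. This establishes (17).

**Step 6: The energy inequality.** Let $Z_t=\operatorname{av}(h(A_i^{(t)})-1)\mathcal D_{i,t}$ and
$$\Phi_t=\Delta_t+\frac{m\eta}2\big(|v_t|^2-|w_t|^2\big)+Z_t,\qquad\text{so that }\Phi_0=\Delta_0 .$$
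We have $\operatorname{av}h_is_i=\operatorname{av}h_iu_{i,t+1}+\bar g_t-b_t-\xi_t^h$. Using both parts of (7),
$$\eta\langle v_t,\operatorname{av}h_is_i\rangle\le\Delta_t-\Delta_{t+1}-\eta\langle b_t+\xi_t^h,v_t\rangle+Z_t-\operatorname{av}(h_i-1)\mathcal D_{i,t+1}/\beta .$$
Combining this with (9) and (14) gives
$$\begin{aligned}E_t[\Phi_{t+1}]\le{}&\Phi_t-\eta q_{t+1}-\eta\langle b_t,\xi_t^1\rangle-\eta\langle\xi_t^h,v_t\rangle\\&+\operatorname{av}\dot h(A_i^{(t)})\mathcal D_{i,t+1}+\frac{m\eta}2E_t|v_{t+1}-v_t|^2,\end{aligned} \tag{19}$$
where $\dot h(a)=(1-p_a)h(a+1)+p_ah(0)-1-(h(a)-1)/\beta$. By (4), $|\dot h|\le C/m$. By stationarity $\dot h$ has mean zero, so (15) applies to $m\dot h$.

Apply (6) to (19), and write $\mathsf S=\mathsf D+\mathsf G+\mathsf V$.

- The last four terms of (19) contribute $o(1)\mathsf S$, by (13) and (15)–(17).
- The terms $\alpha\Phi_t$ contribute at most $o(1)\mathsf S$, by (8) and the choice of $\alpha$.
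- Since $\Phi_\tau\ge\Delta_\tau-m\eta|w_\tau||\xi_\tau^1|-|Z_\tau|$, the bounds (13) and (15)–(17) give $E[\lambda^\tau\Phi_\tau]\ge\mathsf P-o(1)\mathsf S$.

With (12), we conclude that
$$\mathsf P+c\mathsf G\le C\Delta_0/\alpha+o(1)\mathsf S .$$
Since $v=w+\xi^1$, (13) and (17) give $\mathsf V\le C\mathsf G+o(1)\mathsf S$. Together with (10), this gives $\mathsf S\le C(\mathsf P+\mathsf G)$. For small $c_0$, (5) follows. ∎

For quadratic losses, such as least squares, the dimension enters only through $\Lambda$.

**Theorem 4.** *In the setting of Theorem 3, suppose that all losses are quadratic, and let $\eta=\frac{c_0}L\min\{1,k/\Lambda^3\}$. With probability at least $1-\varepsilon$,*
$$T_\varepsilon\le C\Lambda\big(m\Lambda+\kappa+\kappa\Lambda^3/k\big).$$

*Proof.* Take $\alpha=c_0\min\{1/(m\Lambda),\eta\mu\}$. Steps 1–3 remain valid, and we again prove (5). Define
$$\hat D_t[\varphi]=\operatorname{av}\varphi(A_i^{(t)})D_i\big(x_t,x_{t-A_i^{(t)}}\big),\qquad\bar D_t[\varphi]=\sum_a\pi_a\varphi(a)D(x_t,x_{t-a}).$$

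*Concentration.* We claim that, for each fixed $\varphi$ with $|\varphi|\le C$,
$$\mathcal N\big(|\hat D[\varphi]-\bar D[\varphi]|\big)\le o(1)(\mathsf D+\mathsf V). \tag{20}$$
Ages above $W=\lceil Cm\Lambda\rceil$ are negligible, and $\lambda^W\le2$ for small $c_0$. Stack the last $W$ increments of the model into $U_t\in\mathbb R^{dW}$. For $a\le W$ we have $D_i(x_t,x_{t-a})=U_t^\top P_{i,a}U_t$, with deterministic matrices $0\preceq P_{i,a}\preceq LW\,I$. Let
$$M=\sum_{a\le W}\pi_a\operatorname{av}P_{i,a}+\frac m{\eta W}I,\qquad\varrho=\frac{\eta LW^2}{nm}\le\frac{Cc_0}\Lambda .$$
The matrices $n^{-1}\varphi(a)1_{a\le W}M^{-1/2}P_{i,a}M^{-1/2}$, evaluated at $a=A_i^{(t)}$, are independent. Their norms are at most $C\varrho$, and their expected squares sum to at most $C\varrho I$. Bernstein's inequality with $K=C\Lambda$ gives, for all $t\le\tau$ and up to negligible terms,
$$|\hat D_t[\varphi]-\bar D_t[\varphi]|\le o(1)\,U_t^\top MU_t\le o(1)\Big(\mathcal D_t+\frac{m|U_t|^2}{\eta W}\Big).$$
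Since $\mathcal N(m|U|^2/(\eta W))\le C\mathsf V$, this proves (20).

*Energy.* Let $\ell_i$ and $\ell_i^+$ be the values of the convex function $D_i(\cdot,x_{t-A_i^{(t)}})$ at $x_t$ and $x_{t+1}$. Its gradient at $x_{t+1}$ is $s_i$. Hence $\eta\langle v_t,s_i\rangle\le\ell_i-\ell_i^+$ and $|s_i|^2\le2L\ell_i^+$.

Put $\tilde h(a+1)=h(a)/(1-p_a)$ and $\tilde h(0)=h(0)$. Then $|h-\tilde h|\le C/m$ and $\operatorname{av}h_i\ell_i^+=E_t\hat D_{t+1}[\tilde h]$. By (9),
$$\frac{m\eta}2E_t\big[|v_{t+1}|^2-|v_t|^2\big]\le\hat D_t[h]-E_t\hat D_{t+1}[\tilde h]+\frac{C\eta L}mE_t\hat D_{t+1}[1].$$

Let $z_t=(\nabla^2F)^{1/2}(x_t-x_{t-1})$. Expanding the squares gives
$$\bar D_{t+1}[\tilde h]-\bar D_t[h]=\sum_a\nu_a\big(D(x_{t+1},x_{t-a})-D(x_t,x_{t-a})\big)=q'_{t+1},$$
where $q'_t$ is the $t$-th inner product in $Q_G(z)$. The same expansion shows that the $t$-th inner product in $Q_\beta(z)$ is $\mathcal D_t/\beta-\mathcal D_{t-1}$. Thus (11) gives $E[Q_G(z)]\ge c\mathsf D$.

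The quantity $J_t=\frac{m\eta}2|v_t|^2+\hat D_t[h]-\bar D_t[h]$ has $J_0\le m\Delta_0$, and the last two displays give
$$E_t[J_{t+1}]\le J_t-q'_{t+1}+E_t(\hat D_{t+1}-\bar D_{t+1})[h-\tilde h]+\frac{C\eta L}mE_t\hat D_{t+1}[1].$$
Using (6), (20) and $\bar D_t[1]\le C\mathcal D_t$, we obtain
$$c\mathsf D\le m\Delta_0+o(1)(\mathsf D+\mathsf V). \tag{21}$$

*Descent.* The function $F-\operatorname{av}D_i(\cdot,x_{t-A_i^{(t)}})$ is affine, has gradient $v_t$, and lies below $F$. Therefore
$$E_t\big[\Delta_{t+1}-\hat D_{t+1}[1]\big]=\Delta_t-\hat D_t[1]-\eta|v_t|^2+\frac1mE_t\hat D_{t+1}[\tilde h].$$
As in (8), $\Delta_t\le2\hat D_t[1]+2|v_t|^2/\mu$. Now (6) and (20) give $\mathsf P+\mathsf V\le\Delta_0+C\mathsf D+o(1)\mathsf V$. Together with (21), this yields $\mathsf P\le Cm\Delta_0$ up to negligible terms, which implies (5). ∎

**Remark 2.** To compare the two sides, fix $d$, $k$ and a small $\varepsilon$, and let $\kappa=n^2$ and $H=n^3$. With variance at most $(V_*-\delta)m^2$, every decentralized policy and constant step size needs $\Omega(n^3)$ rounds on some instance. With variance at most $(V_*+\delta)m^2$, policy (3) needs $O(n^2\log^2n)$ rounds on every instance. Hence the constant $V_*$ cannot be improved in either direction.

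## V. Conclusion

When the server reuses stale gradients, load balancing has a sharp limit. About $77\%$ of the load variance of random selection can be removed without changing the order of the convergence time, apart from logarithms. Removing more costs a factor of about $n/k$ on ill-conditioned problems. The limit is approached by a decentralized Markov policy built from Bohman's window.

Three questions remain open. For non-quadratic losses, we do not know whether the factor $d/k$ in Theorem 3 is necessary. The lower bound does not cover centralized policies whose age profile varies over time, or time-varying step sizes. Finally, we have not determined how the constants grow as $\delta\to0$.
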